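# Rank as Label Noise: Sharp Rates for Shared Subspace Estimation in Classification at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax rate for estimating the subspace shared by many classification tasks is known when a constant fraction of the labels is noisy. We determine the rate as the labels become cleaner, down to noiseless halfspaces. With Gaussian covariates, $n$ samples per task, rank $k$ and label noise $\eta$, it equals the rate of multitask linear regression with noise variance $\min\{\eta+k/n,1\}$, plus one term that regression does not have. A polynomial-time estimator attains this rate without knowing the links or the noise level. Under mild conditions on the dimensions, our lower bound matches it up to universal constants, at every noise level if $k\ge20$ and for every $k\ge2$ if $\eta\gtrsim1/n$. Some restriction on the rank is necessary: for noiseless labels and $k\in\{2,3\}$, the rate can be beaten.

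## 1 Introduction

Shared features are often learned from many binary tasks, each with a small labelled sample (Baxter, 2000; Maurer et al., 2016). In a basic model, each label depends on a linear score, and the coefficient vectors of all tasks lie in one low-dimensional subspace $\mathcal V$. Cai, Chakraborty and Kpotufe (2026) recently found sharp rates for estimating $\mathcal V$. Their bound for linear regression involves the noise variance and vanishes with it. Their rate for classification has no such parameter, because the link is fixed and absorbed into the constants. Yet labels are frequently almost determined by the inputs. We therefore ask:

> *What takes the place of the noise variance in multitask classification, and how well can $\mathcal V$ be estimated when the labels are clean?*

For a single task, removing the label noise improves the error from $\sqrt{d/n}$ to $d/n$. With many tasks there is a new obstacle. Every task has its own coordinates within $\mathcal V$, and additional tasks do not help to determine them. We show that this uncertainty costs exactly as much, up to constants, as label noise of level $k/n$.

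### 1.1 Problem Formulation

For each task $t\in[T]$ we observe $n$ pairs $(X_{t,i},Y_{t,i})$, all independent, with

$$
X_{t,i}\sim N(0,I_d),\qquad Y_{t,i}\in\{\pm1\},\qquad \mathbb P(Y_{t,i}=1\mid X_{t,i})=g_t(\beta_t^\top X_{t,i}). \tag{1}
$$

The links $g_t$ are nondecreasing. They may be unknown, task-dependent and discontinuous. The parameters satisfy $0<\|\beta_t\|\le1$ and span a subspace $\mathcal V$ of known dimension $k$. We assume that the $k$th eigenvalue of the task covariance $\Sigma_\beta=T^{-1}\sum_t\beta_t\beta_t^\top$ is at least $\lambda>0$. The loss is $\sin_\Theta(\widehat{\mathcal V},\mathcal V)=\|\Pi_{\widehat{\mathcal V}}-\Pi_{\mathcal V}\|$. The *label noise* is at most $\eta$ if

$$
\mathbb P\big(Y_{t,i}\ne\operatorname{sgn}(\beta_t^\top X_{t,i})\big)\le\eta\qquad\text{for all }t. \tag{2}
$$

For linear regression with noise variance $\sigma_\xi^2$ and well-conditioned designs, Cai et al. (2026) obtain the rate

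$$
\mathcal R_{\rm lin}(\sigma_\xi^2)=\sqrt{\frac{\sigma_\xi^2\,d}{Tn\lambda}}+\sigma_\xi^2\sqrt{\frac{d}{Tn^2\lambda^2}} .
$$

For classification with a fixed smooth link, they show that $\mathcal R_{\rm lin}(1)\wedge1$ is minimax when $n\gtrsim k$ and $T\lesssim de^{cn}$. Neither half of that result responds correctly to cleaner labels. The upper bound aggregates the first moments $n^{-1}\sum_iY_{t,i}X_{t,i}$, whose variance is of order $1/n$ even when $\eta=0$. The lower bound degenerates as the link becomes steep.

**Example 1.** Take noiseless labels, well-spread tasks with $\lambda=1/(16k)$, and $n\ge k\ge20$, $T\ge d\ge2k$, $n\ge\log d$. First moments give the error $\sqrt{dk/(nT)}$. Counting parameters, as for a single halfspace, suggests $dk/(nT)$. Empirical risk minimization bounds the average classification error by about $k/n$, which does not vanish as $T$ grows. We will see that the minimax error is

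$$
\frac kn\sqrt{\frac dT},
$$

the geometric mean of the last two quantities.

### 1.2 Our Contribution

Define the *effective noise* $\Delta(\eta)=(\eta+k/n)\wedge1$ and the rate

$$
\mathcal R(\eta)=\Bigg[\underbrace{\sqrt{\frac{\Delta(\eta)\,d}{Tn\lambda}}}_{r_1}+\underbrace{\Delta(\eta)\sqrt{\frac{d}{Tn^2\lambda^2}}}_{r_2}+\underbrace{\frac{d}{n\max\{T\lambda,\sqrt{T\lambda}\}}}_{r_3}\Bigg]\wedge1. \tag{3}
$$

Thus $r_1+r_2=\mathcal R_{\rm lin}(\Delta(\eta))$. The term $r_3$ matters only for clean labels, since $r_3\lesssim r_1^2$ when $\Delta(\eta)\asymp1$.

**• An estimator that adapts to the noise.** We subtract from the first moment a control variate built from a pilot classifier. This leaves the mean unchanged and multiplies the variance by the order of the pilot's error rate. Good pilots require a good subspace, and conversely, so we alternate between the two on batches of doubling size. The resulting risk is $O(\mathcal R(\eta))$, with no logarithmic factor and no dependence on the largest eigenvalue of $\Sigma_\beta$ (Theorem 3.2).

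**• A matching lower bound, including noiseless labels.** Two distinct noiseless halfspaces have infinite Kullback–Leibler divergence, so arguments that use the smoothness of the link do not apply. We give each task random coordinates in the remaining directions of $\mathcal V$ and prove that averaging over them smooths the likelihood at scale $k/n$ (Theorem 3.3). For the ordinary logistic link, the same proof dispenses with the conditions $n\gtrsim k$ and $T\lesssim de^{cn}$, provided $k\ge2$ and $\lambda\le1/(16k)$.

**• Very small ranks are different.** The smoothing needs enough directions. For $k\in\{2,3\}$, noiseless labels permit consistent estimation in a regime where $\mathcal R(0)$ does not tend to zero (Proposition 3.5).

| Regime | $\Delta(\eta)$ | $r_1+r_2$ | $r_1\asymp r_2$ at |
|---|---|---|---|
| $\eta\asymp1$ or $n\le k$ | $1$ | $\sqrt{\frac d{Tn\lambda}}+\frac1{n\lambda}\sqrt{\frac dT}$ | $\lambda\asymp1/n$ |
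| $k/n\le\eta$ | $\eta$ | $\sqrt{\frac{\eta d}{Tn\lambda}}+\frac\eta{n\lambda}\sqrt{\frac dT}$ | $\lambda\asymp\eta/n$ |
| $\eta\le k/n\le1$ | $k/n$ | $\frac1n\sqrt{\frac{dk}{T\lambda}}+\frac k{n^2\lambda}\sqrt{\frac dT}$ | $\lambda\asymp k/n^2$ |

*Table 1: The three noise regimes, up to constants.*

### 1.3 Other Related Work

**Shared linear representations.** Tripuraneni et al. (2021) gave moment estimators and lower bounds for $\mathcal V$ in linear regression. Niu et al. (2024) found the two-term rate for well-spread tasks and extended the upper bound to nonlinear models. Cai et al. (2026) removed the dependence on the largest eigenvalue and proved the first lower bounds for classification. We take the use of two independent replicas from Niu et al. and the hidden-sign prior from Cai et al.

**A single task with little noise.** The rate $d/n$ for one noiseless halfspace goes back to Long (1995). Hsu and Mazumdar (2024) determined the sample complexity of logistic regression at every temperature, up to logarithms; see also Chen and Mazumdar (2026) for estimation of the norm. Our pilot update is a step of binary iterative hard thresholding (Jacques et al., 2013), without the thresholding. Matsumoto and Mazumdar (2025) proved that method nearly optimal at all noise levels. Our Lemma 5.1 is a local, weighted version of Long's count of label patterns.

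**Multitask halfspaces.** Aliakbarpour et al. (2024) study distribution-free prediction with a shared linear representation. They show that the multitask class has VC dimension of order $k(d+T)$, and that $k+2$ samples per task suffice for metalearning to error $\epsilon$ from $d(1/\epsilon)^{O(k)}$ tasks. Proposition 3.5 uses their realizability test. To our knowledge, the minimax rate for the subspace itself was not known for any noise level tending to zero.

**Analytic tools.** Like the perturbation bound of Cai and Zhang (2018), our Lemma 3.1 treats linear and quadratic error terms separately. The Fourier argument showing that random projections of a spread-out measure are smooth is due to Kaufman (1968); see also Peres and Schlag (2000).

### 1.4 Organization and Notation

**Organization.** Section 2 introduces the task statistic and the parameter class, and Section 3 states the results. Sections 4 and 5 derive the upper and lower bounds from lemmas that are proved in the appendices. Section 6 lists what remains open.

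**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_k(\cdot)$ for the $k$th singular value, and $\Pi_{\mathcal W}$, $\Pi_{\mathcal W}^\perp$ for the projectors onto a subspace and its orthogonal complement. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal. Standard sub-Gaussian, Bernstein and net bounds are used as in Vershynin (2018).

## 2 Preliminaries

**Task statistics.** Put $\theta_t=\beta_t/\|\beta_t\|$. Given a unit vector $u$, called the *pilot*, and $N$ fresh observations from task $t$, define

$$
\widehat\beta_t(u)=\sqrt{2/\pi}\,u+\frac1N\sum_{i=1}^N\big(Y_{t,i}-\operatorname{sgn}(u^\top X_{t,i})\big)X_{t,i}. \tag{4}
$$

Call an observation $(X,Y)$ *active* if $Y$, $\operatorname{sgn}(\theta_t^\top X)$ and $\operatorname{sgn}(u^\top X)$ are not all equal, and denote this event by $\mathcal D$. Only active observations contribute to the sum in (4).

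**Proposition 2.1 (Alignment for every pilot).** *Assume (1) and (2) with $\eta\le0.45$. There are numbers $a_t\in[1/15,1]$ such that, for all unit vectors $u$ and $v$,*

$$
\mathbb E\,\widehat\beta_t(u)=a_t\theta_t,\qquad \mathbb P(\mathcal D)\le\eta+\|u-\theta_t\|,\qquad \mathbb E\big[e^{(v^\top X)^2/4}\mathbf 1_{\mathcal D}\big]\le5\,\mathbb P(\mathcal D).
$$

In particular, a poor pilot increases the variance but creates no bias.

**Parameter class.** Let $\mathcal P(\lambda)$ consist of all $(\beta_1,\dots,\beta_T)$ with $1/2\le\|\beta_t\|\le1$ for which $\Sigma_\beta$ has rank $k$ and $k$th eigenvalue at least $\lambda$. The *logistic model at temperature* $\nu\in[0,1]$ is

$$
Y=\operatorname{sgn}(\beta_t^\top X+\nu\zeta),\qquad \zeta\text{ standard logistic and independent of }X. \tag{5}
$$

Here $\nu=1$ is the ordinary logistic link and $\nu=0$ gives noiseless labels. On $\mathcal P(\lambda)$ the label noise is at most $\mathbb E(1+e^{|Z|/(2\nu)})^{-1}\le\min\{2\nu,0.45\}$, where $Z\sim N(0,1)$.

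## 3 Overview of Main Results

### 3.1 A Gap-Free Aggregation Lemma

The early rounds of our procedure have too little data to find the weak directions of $\mathcal V$. We therefore need a guarantee for spectral aggregation that remains useful without an eigengap.

**Setting.** Let $M\in\mathbb R^{d\times T}$ have rank $k$, put $\sigma=\sigma_k(M)$, and let $U\in\mathbb R^{T\times k}$ contain its right singular vectors. We observe $\widehat M=M+E$ and $\widehat M'=M+E'$.

**Estimator.** Let $\operatorname{Agg}(\widehat M,\widehat M')$ be the span of eigenvectors for the $k$ largest eigenvalues of $H=\frac12(\widehat M\widehat M'^\top+\widehat M'\widehat M^\top)$.

**Lemma 3.1 (Aggregation).** *Put $L_1=\|EU\|\vee\|E'U\|$ and $L_2=\|EE'^\top\|$. Then $\mathcal W=\operatorname{Agg}(\widehat M,\widehat M')$ satisfies*

$$
\|\Pi_{\mathcal W}^\perp M\|\le4L_1+4\min\{\sqrt{L_2},\,L_2/\sigma\}.
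$$

### 3.2 Rates for Classification

**Estimator.** Let $n\ge3$, and let $J$ be the largest integer with $3(2^{J+1}-1)\le n$. Start from any $k$-dimensional subspace $\mathcal W$. For $N=1,2,4,\dots,2^J$, perform the following round on $3N$ unused observations from each task.

1. *Pilots.* For each $t$, start from any unit vector $u_t\in\mathcal W$. On successive batches of sizes $1,2,\dots,N/2$, replace $u_t$ by the normalization of $\Pi_{\mathcal W}\widehat\beta_t(u_t)$. Keep $u_t$ if that vector is zero. When $N=1$ there are no updates.
2. *Replicas.* Compute $\widehat\beta_t(u_t)$ on two further batches of size $N$. These are the $t$th columns of $\widehat M$ and $\widehat M'$.
3. *Aggregation.* Replace $\mathcal W$ by $\operatorname{Agg}(\widehat M,\widehat M')$.

The output $\widehat{\mathcal V}$ is the final $\mathcal W$. The procedure uses $O(\log n)$ eigendecompositions, and its only tuning parameter is $k$.

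**Theorem 3.2 (Upper bound).** *Assume (1) and (2) with $\eta\le0.45$, and let $n\ge3\vee\log d$. Then*

$$
\mathbb E\sin_\Theta(\widehat{\mathcal V},\mathcal V)\le C\,\mathcal R(\eta).
$$

**Theorem 3.3 (Lower bound).** *Consider the logistic model at a known temperature $\nu\in[0,1]$. Let $2\le k\le d/2$, $T\ge k$ and $0<\lambda\le1/(16k)$. If $k\ge20$ or $n\nu\ge1$, then*

$$
\inf_{\widehat{\mathcal V}}\ \sup_{\mathcal P(\lambda)}\ \mathbb E\sin_\Theta(\widehat{\mathcal V},\mathcal V)\ge c\,\mathcal R(\nu).
$$

Since $\mathcal R(2\nu)\le2\mathcal R(\nu)$, the two theorems match.

**Corollary 3.4 (Minimax rate).** *Let $2\le k\le d/2$, $T\ge k$, $0<\lambda\le1/(16k)$ and $n\ge3\vee\log d$.*

*(a) In the logistic model at temperature $\nu\in[0,1]$, the minimax risk over $\mathcal P(\lambda)$ is of order $\mathcal R(\nu)$, provided $k\ge20$ or $n\nu\ge1$.*

*(b) Over $\mathcal P(\lambda)$ and all nondecreasing links with label noise at most $\eta\le0.45$, the minimax risk is of order $\mathcal R(\eta)$, provided $k\ge20$ or $n\eta\ge2$.*

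For the lower bound in (b), take $\nu=\eta/2$. One consequence is that, for $k\ge20$, reducing the label noise below $k/n$ improves the minimax risk by at most a constant factor.

**Proposition 3.5 (Small ranks).** *Let $k\in\{2,3\}$, $\eta=0$ and $n\ge k+1$. There is an estimator such that, with probability at least $1-1/T$,*

$$
\sin_\Theta(\widehat{\mathcal V},\mathcal V)\le\frac C{\sqrt\lambda}\Big(\frac{d\log(eT)}T\Big)^{1/k}.
$$

Fix $n$ and $d$, and let $\lambda=T^{-1/2}\to0$. This bound tends to zero while $r_2$ stays constant. Hence the rank condition in Theorem 3.3 cannot simply be deleted.

## 4 Analysis of the Estimator

**Deterministic reduction.** We first prove Lemma 3.1. Put $\bar E=(E+E')/2$ and $G=(M+\bar E)U$. Since $MUU^\top=M$,

$$
H-GG^\top=\tfrac12(EE'^\top+E'E^\top)-\bar EUU^\top\bar E^\top ,
$$

which has norm at most $\epsilon:=L_1^2+L_2$. By Weyl's inequality, all but the $k$ largest eigenvalues of $H$ lie in $[-\epsilon,\epsilon]$. Hence $\|\Pi_{\mathcal W}^\perp GG^\top\|\le2\epsilon$, and

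$$
\|\Pi_{\mathcal W}^\perp M\|\le L_1+\|\Pi_{\mathcal W}^\perp G\|\le L_1+\min\{\sqrt{2\epsilon},\,2\epsilon/\sigma_k(G)\}.
$$

The first alternative gives the bound $3L_1+\sqrt{2L_2}$. If $L_1>\sigma/2$, this is at most $4L_1+L_2/\sigma$, because $\sqrt{2L_2}\le\sigma/2+L_2/\sigma$. If $L_1\le\sigma/2$, then $\sigma_k(G)\ge\sigma/2$ and the second alternative gives $3L_1+4L_2/\sigma$. This proves the lemma. ∎

We apply it to the matrix $M$ with columns $a_t\theta_t$, which is the same in every round. It satisfies

$$
\sigma^2\ge cT\lambda,\qquad \sin_\Theta(\mathcal W,\mathcal V)\le\|\Pi_{\mathcal W}^\perp M\|/\sigma. \tag{6}
$$

**Concentration within a round.** In the next two lemmas we condition on the earlier rounds, so the incoming subspace $\mathcal W$ is fixed.

**Lemma 4.1 (Pilot accuracy).** *For each $t$ and $\tau\ge0$, with probability at least $1-e^{-\tau}$,*

$$
\|u_t-\theta_t\|\le C\Big(\|\Pi_{\mathcal W}^\perp\theta_t\|+\eta+\frac{k+\tau}N\Big).
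$$

A task that carries a rare direction may be far from $\mathcal W$ and have a poor pilot. There are few such tasks, and the next lemma exploits this.

**Lemma 4.2 (Linear and quadratic errors).** *Put $\rho=\|\Pi_{\mathcal W}^\perp M\|$, $\kappa=N\eta+k$, $\ell=1\wedge\sigma^{-2}$, and*

$$
B_0=\frac{\kappa\sqrt{dT}+d\log(eT)}{N^2},\qquad B_1=\frac{d\kappa}{N^2}+\rho\,\frac{\sqrt{dk}+d\sqrt\ell}N .
$$

*Then $\mathbb EL_1\le C\sqrt{B_1}$ and $\mathbb EL_2\le C(B_0+B_1)$. Both inequalities also hold with $B_0=\sqrt{dT}/N$ and $B_1=d/N$.*

**Resulting bound.** We now prove Theorem 3.2. The function $x\mapsto\min\{\sqrt x,x/\sigma\}$ is increasing, concave and subadditive. By Lemmas 3.1 and 4.2, the value $\rho^+$ of $\rho$ after the round therefore satisfies

$$
\mathbb E\rho^+\le C\big(\sqrt{B_1}+B_0/\sigma\big) \tag{7}
$$

for either choice of $(B_0,B_1)$. With the first choice, the arithmetic–geometric mean inequality gives

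$$
\mathbb E\rho^+\le\frac\rho8+C\psi(N),\qquad \psi(N)=\frac{\sqrt{d(N\eta+k)}+d\sqrt\ell}N+\frac{(N\eta+k)\sqrt{dT}+d\log(eT)}{N^2\sigma}.
$$

In the round $N=1$, the second choice gives $\mathbb E\rho^+\le C\psi(1)$. Since $N^2\psi(N)$ is nondecreasing and $2^J>n/12$, iteration yields

$$
\mathbb E\|\Pi^\perp_{\widehat{\mathcal V}}M\|\le C\sum_{i\ge0}8^{-i}4^i\,\psi(2^J)\le C\psi(n).
$$

Suppose that $\eta+k/n\le1$. Then (6) gives

$$
\mathbb E\sin_\Theta(\widehat{\mathcal V},\mathcal V)\lesssim r_1+r_2+r_3+\frac{d\log(eT)}{n^2T\lambda}.
$$

Because $n\ge\log d$, we have $d\log(eT)\le2d\min\{n,d\}+2\sqrt{dT}$. The last term is thus at most $2(r_3+r_2)$ if $T\lambda\ge1$, and at most $2(r_3^2+r_2)$ otherwise. As the loss is at most one, the theorem follows in this case.

If $\eta+k/n>1$, apply (7) to the last round with the second choice of $(B_0,B_1)$. By (6) the risk is at most $C\mathcal R_{\rm lin}(1)=C(r_1+r_2)$. ∎

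## 5 Minimax Lower Bounds

Throughout this section the assumptions of Theorem 3.3 hold. Put $m=k-2$, $q=d-k\ge d/2$, and

$$
\mathcal S=\operatorname{span}(e_1,\dots,e_{k-1}),\qquad \mathcal N=\operatorname{span}(e_2,\dots,e_{k-1}).
$$

Every candidate subspace will contain $\mathcal S$. Only its last direction is unknown.

### 5.1 Smoothing by the Other Shared Directions

**The prior.** If $k\ge20$ and $\nu<1\wedge(m/n)$, let $\delta=1\wedge(m/n)$ and let $\alpha$ be uniform on the ball of radius $\delta$ in $\mathcal N$. Otherwise let $\delta=\nu$ and $\alpha=0$. In both cases

$$
\nu\le\delta\le1,\qquad n\delta\ge1,\qquad \delta\asymp\Delta(\nu).
$$

For a unit vector $u\perp\mathcal N$, let $P_u$ be the law of the $n$ observations of a task with parameter $\frac12(u+\alpha)$, averaged over $\alpha$. Write $\mathbf X$ for its $n\times d$ design matrix and $z_i=\Pi_{\mathcal N}X_i$. Given $\mathbf X$, the label vector $y$ has probability $\Phi_y(\mathbf Xu)$, where

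$$
\Phi_y(h)=\mathbb P_{\alpha,\zeta}\big(\operatorname{sgn}(h_i+\alpha^\top z_i+2\nu\zeta_i)=y_i\text{ for all }i\big),\qquad h\in\mathbb R^n .
$$

**Proof strategy.** All $n$ labels of a task share the same $\alpha$, so $\alpha^\top z_i$ is not independent noise. We first show that the labels cannot locate $\alpha$ much better than the prior does.

**Lemma 5.1 (Labels do not localize).** *Let $\alpha$ be uniform on the ball of radius $R$ in $\mathbb R^p$. For $i\le N$, let $z_i\sim N(0,I_p)$ and let $o_i\in\mathbb R$ have density at most one, with all these variables independent. Put $Y_i=\operatorname{sgn}(o_i+\alpha^\top z_i)$. If $NR\le p$, then every randomized estimator $\widehat\alpha$ based on $(o_i,z_i,Y_i)_{i\le N}$ satisfies*

$$
\mathbb P(\|\widehat\alpha-\alpha\|\le x)\le(C_0x/R)^{5p/6}\qquad\text{for all }x>0,
$$

*where $C_0$ is universal.*

The posterior of $\alpha$ given $n-1$ observations is therefore spread out, and its projection on the remaining covariate has a smooth density. This density acts as a smooth link of width $\delta$, in the following sense.

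**Lemma 5.2 (Smoothness of the averaged likelihood).** *Let $\nu>0$. Define*

$$
A_i=\Big(\frac{\partial_i\Phi_y(h)}{\Phi_y(h)}\Big)^2+\frac{|\partial_i^2\Phi_y(h)|}{\Phi_y(h)}\quad\text{at }(h,y)=(\mathbf Xu,Y),\qquad A=\sum_{i=1}^nA_i .
$$

*The law of $A$ under $P_u$ does not depend on $u$, and $\mathbb EA^2\le C(n/\delta)^2$.*

We next hide the sign of the unknown direction. For $s\in(0,\pi/2]$ and a unit vector $v\perp\mathcal S$, let

$$
Q_v=\tfrac12P_{e_1\cos s+v\sin s}+\tfrac12P_{e_1\cos s-v\sin s}.
$$

Write $d_{\rm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance.

**Lemma 5.3 (One-task divergence).** *Put $\omega=n\sin^2 s/\delta$. For all unit vectors $v,v'\perp\mathcal S$, and also when $\nu=0$,*

$$
d_{\rm H}^2(Q_v,Q_{v'})\le C\min\{\omega,\omega^2\}\,\|v-v'\|^2 .
$$

### 5.2 Proof of Theorem 3.3

It suffices to bound the minimax risk below by $c(r_j\wedge1)$ for each $j=1,2,3$.

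**Common construction.** For $b\in\operatorname{span}(e_{k+1},\dots,e_d)\cong\mathbb R^q$ with $\|b\|\le1$, let $v_b=(e_k+b)/\|e_k+b\|$ and $\mathcal V_b=\mathcal S\oplus\mathbb Rv_b$. Then

$$
\sin_\Theta(\mathcal V_b,\mathcal V_{b'})=\frac{\|(e_k+b)\wedge(e_k+b')\|}{\|e_k+b\|\,\|e_k+b'\|}\ge\frac{\|b-b'\|}2, \tag{8}
$$

where $\wedge$ is the exterior product. We call $T_0$ of the tasks *informative*. The parameters of the others cycle through $e_1,\dots,e_{k-1}$ and do not depend on $b$.

For $r_1$ and $r_2$, the informative tasks have parameters

$$
\beta_t=\tfrac12(e_1\cos s+\alpha_t+\xi_tv_b\sin s),
$$

where the $\alpha_t$ are independent copies of $\alpha$ and the $\xi_t$ are independent uniform signs. These vectors have norms in $[1/2,1]$, and the informative data have law $Q_{v_b}^{\otimes T_0}$. Let $b$ be uniform on $\{\pm\epsilon/\sqrt q\}^q$, where

$$
\epsilon=c_1\min\Big\{1,\sqrt{\frac q{T_0\min\{\omega,\omega^2\}}}\Big\}.
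$$

Squared Hellinger distance is subadditive over products and bounds the squared total variation distance. For small $c_1$, Lemma 5.3 thus shows that neighbouring vertices give laws within total variation $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the fraction $f$ of coordinates of $b$ that any estimator gets wrong has mean at least $1/4$.

Given $\widehat{\mathcal V}$, estimate $b$ by the vertex with the nearest subspace. By (8), $\sin_\Theta(\widehat{\mathcal V},\mathcal V_b)\ge\epsilon\sqrt f/2\ge\epsilon f/2$. Suppose the parameters belong to $\mathcal P(\lambda)$ on an event of prior probability at least $7/8$. Restricting to that event reduces $\mathbb Ef$ by at most $1/8$, so

$$
\text{the minimax risk is at least }\epsilon/16. \tag{9}
$$

**The first term.** Take $T_0=\lceil8T\lambda\rceil$ and $\sin^2s=8T\lambda/T_0$. Since $T\ge k$ and $\lambda\le1/(16k)$, we have $kT_0\le T$. So each of $e_1,\dots,e_{k-1}$ occurs at least $T_0$ times.

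Write $x\in\mathcal V_b$ as $x_{\mathcal S}+x_vv_b$. Using $(a+a')^2\ge a^2/2-a'^2$ and $\|e_1\cos s+\alpha_t\|^2\le2$, we get

$$
\sum_t(\beta_t^\top x)^2\ge T_0\Big(\tfrac12\|x_{\mathcal S}\|^2+\tfrac18x_v^2\sin^2s\Big)\ge T\lambda\|x\|^2. \tag{10}
$$

The parameters therefore always lie in $\mathcal P(\lambda)$. As $T_0\omega=8Tn\lambda/\delta$, the bound (9) gives $c(r_1\wedge1)$.

**The second term.** If $T<64k$, then $r_2=r_1^2\sqrt{T/d}\le6r_1^2$, and the first term suffices. Otherwise take $T_0=\lceil T/2\rceil$ and $\sin^2s=16\lambda$. Each of $e_1,\dots,e_{k-1}$ now occurs at least $T/(4k)$ times.

The vector $\sum_{t\le T_0}\xi_t(e_1\cos s+\alpha_t)$ has mean squared norm at most $2T_0$. Its norm is thus at most $4\sqrt{T_0}$ with probability at least $7/8$. On this event,

$$
\begin{aligned}
\sum_t(\beta_t^\top x)^2&\ge\frac T{4k}\|x_{\mathcal S}\|^2+\frac14\Big(T_0x_v^2\sin^2s-8\sqrt{T_0}\,|x_v|\,\|x_{\mathcal S}\|\sin s\Big)\\
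&\ge\Big(\frac T{4k}-8\Big)\|x_{\mathcal S}\|^2+\frac{T_0}8x_v^2\sin^2s\ \ge\ T\lambda\|x\|^2 .
\end{aligned}
$$

As $T_0\omega^2\le CT(n\lambda/\delta)^2$, the bound (9) gives $c(r_2\wedge1)$.

**The third term.** Take $T_0$ and $s$ as for the first term, but give every informative task the same parameter $\frac12(e_1\cos s+(e_k+b)\sin s)$. Let $b$ be uniform on the ball of radius $\epsilon=1\wedge q/(nT_0\sin s)$. The norms lie in $[1/2,1]$, and (10) still holds.

Apply Lemma 5.1 to the vector $b\sin s$, with $p=q$, $N=nT_0$, $R=\epsilon\sin s$ and

$$
o_i=(e_1\cos s+e_k\sin s)^\top X_i+2\nu\zeta_i .
$$

Given $(o_i,z_i,Y_i)_i$, the rest of the data is independent of $b$ and serves only as randomization. Every estimator of $b$ therefore errs by more than $\epsilon/(4C_0)$ with probability at least $1-4^{-5/6}>1/2$. By (8) the minimax risk is at least $c\epsilon$. Finally, $T_0\sin s=\sqrt{8T\lambda T_0}\le9\max\{T\lambda,\sqrt{T\lambda}\}$, so $\epsilon\gtrsim r_3\wedge1$. ∎

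## 6 Discussion

In multitask classification, the role of the noise variance is played by $\eta+k/n$, capped at one. By Lemma 4.1, this is the order of the classification error that a single task can guarantee once $\mathcal V$ is known. With clean labels and $n\ge k$, each task is worth $n^2/k$ regression samples of unit noise variance. The exception is a direction carried by few tasks, where the single-halfspace limit $r_3$ can dominate.

Several cases are not settled here. The constant $20$ has not been optimized, and we do not determine the minimax rate when $k<20$ and $n\nu<1$. Proposition 3.5 shows that the answer changes somewhere in that range. The lower bound also excludes $k=1$ and $1/(16k)<\lambda\le1/k$. When $3\le n<\log d$, the last step of Section 4 still gives the bound $C\mathcal R_{\rm lin}(1)$, which is within a factor $O(\log d)$ of (3). Finally, the exact unbiasedness in Proposition 2.1 relies on the rotational symmetry of the design, and other designs would need a different statistic.

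## A Proof for Section 2

**Proof of Proposition 2.1.** Put $Z=\theta_t^\top X$. We have $\mathcal D=\mathcal D_1\cup\mathcal D_2$, where $\mathcal D_1=\{Y\ne\operatorname{sgn}Z\}$ and $\mathcal D_2=\{\operatorname{sgn}(u^\top X)\ne\operatorname{sgn}Z\}$. Since $g_t$ is nondecreasing, $\mathbb P(\mathcal D_1\mid|Z|)$ is nonincreasing in $|Z|$. Chebyshev's association inequality gives

$$
\mathbb E[\phi(|Z|)\mathbf 1_{\mathcal D_1}]\le\mathbb E\phi(|Z|)\;\mathbb P(\mathcal D_1)\qquad\text{for nondecreasing }\phi\ge0. \tag{11}
$$

The component of $X$ orthogonal to $\theta_t$ is independent of $(Z,Y)$. Hence $\mathbb E[YX]=a_t\theta_t$, where

$$
a_t=\mathbb E|Z|-2\,\mathbb E[|Z|\mathbf 1_{\mathcal D_1}]\in\big[\sqrt{2/\pi}\,(1-2\eta),\,1\big].
$$

Together with $\mathbb E[\operatorname{sgn}(u^\top X)X]=\sqrt{2/\pi}\,u$, this proves the first claim. The second follows from $\mathbb P(\mathcal D_2)=\angle(u,\theta_t)/\pi$.

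For the third, $(v^\top X)^2\le Z^2+Z'^2$ for a standard normal $Z'$ independent of $(Z,Y)$. By (11), the contribution of $\mathcal D_1$ is at most $2\mathbb P(\mathcal D_1)$. The event $\mathcal D_2$ depends only on the direction of the projection of $X$ onto $\operatorname{span}(u,\theta_t,v)$. The squared length of this projection bounds $(v^\top X)^2$, is independent of its direction, and is chi-squared with at most three degrees of freedom. So $\mathcal D_2$ contributes at most $2^{3/2}\mathbb P(\mathcal D_2)$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Write $N=2^j$ and $\gamma_t=\|\Pi_{\mathcal W}^\perp\theta_t\|$. For $1\le i\le j$, consider the update on the batch of size $N2^{-i}$. Condition on the current pilot $u$, and put $e=\|u-\theta_t\|$ and $x_i=2^i(k+\tau+i)/N$.

By Proposition 2.1, for unit $v$ and integers $r\ge2$,

$$
\mathbb E\big|(Y-\operatorname{sgn}(u^\top X))\,v^\top X\big|^r\le r!\,C^r(\eta+e).
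$$

Bernstein's inequality and a net of the unit sphere of $\mathcal W$ give, with probability at least $1-e^{-\tau-i}$,

$$
\|\Pi_{\mathcal W}(\widehat\beta_t(u)-a_t\theta_t)\|\le C\big(\sqrt{(\eta+e)x_i}+x_i\big).
$$

The new pilot is within $2\|\Pi_{\mathcal W}\widehat\beta_t(u)-a_t\theta_t\|/a_t$ of $\theta_t$. Its error is therefore at most

$$
2\gamma_t+C\big(\sqrt{(\eta+e)x_i}+x_i\big)\le e/4+C(\gamma_t+\eta+x_i).
$$

The failure probabilities sum to less than $e^{-\tau}$. Off the failure events, the final error is at most

$$
2\cdot4^{-j}+C\sum_{i\ge1}4^{1-i}(\gamma_t+\eta+x_i)\le C\Big(\gamma_t+\eta+\frac{k+\tau}N\Big).\qquad∎
$$

### B.2 Proof of Lemma 4.2

**Leverages.** Let $U_t^\top$ be the $t$th row of $U$, and put $\ell_t=\|U_t\|^2\le1$, so that $\sum_t\ell_t=k$. The identity $a_t\theta_t=MUU_t$ gives $\sigma^2\ell_t\le1$ and $\gamma_t\le15\rho\sqrt{\ell_t}$. Thus

$$
\max_t\gamma_t\le C\rho\sqrt\ell,\qquad \sum_t\gamma_t^2\le Ck\rho^2. \tag{12}
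$$

**Active observations.** Let $K_t$ count the active observations in the two replica batches of task $t$. Given the pilot, $K_t$ is binomial with mean at most $2N(\eta+\|u_t-\theta_t\|)$. Lemma 4.1 and the Chernoff bound show that

$$
K_t\le C(\kappa+N\gamma_t+\Xi_t), \tag{13}
$$

for random variables $\Xi_t\ge0$ with $\mathbb P(\Xi_t>\tau)\le2e^{-\tau}$.

**Symmetrization.** Given the pilots, $E$ and $E'$ are independent, and each is a sum of independent centered terms, one per observation. Let $\widetilde E$ and $\widetilde E'$ have columns

$$
N^{-1}\sum_i\pm\big(Y_{t,i}-\operatorname{sgn}(u_t^\top X_{t,i})\big)X_{t,i},
$$

summed over the respective batches with independent uniform signs. The symmetrization inequality gives

$$
\mathbb E\|EU\|\le2\,\mathbb E\|\widetilde EU\|,\qquad \mathbb E\|EE'^\top\|\le4\,\mathbb E\|\widetilde E\widetilde E'^\top\| .
$$

Now condition on the pilots and on which observations are active. The $2T$ columns of $\widetilde E$ and $\widetilde E'$ are independent and centered. By the last claim of Proposition 2.1, the $t$th columns have sub-Gaussian norm at most $C\sqrt{K_t}/N$.

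**Linear term.** For unit $x\in\mathbb R^d$ and $y\in\mathbb R^k$, the variable $x^\top\widetilde EUy$ is sub-Gaussian with variance proxy at most

$$
\frac C{N^2}\sum_tK_t(U_t^\top y)^2\le\frac C{N^2}\Big(\kappa+N\max_t\gamma_t+\sum_t\Xi_t\ell_t\Big).
$$

Here $\mathbb E\sum_t\Xi_t\ell_t\le Ck\le C\kappa$. A net argument, Jensen's inequality and (12) give

$$
\mathbb EL_1\le\frac CN\sqrt{d\big(\kappa+N\rho\sqrt\ell\big)}\le C\sqrt{B_1}.
$$

**Quadratic term.** For unit $x,y\in\mathbb R^d$, the variable $x^\top\widetilde E\widetilde E'^\top y$ is a sum of $T$ independent centered terms with sub-exponential norms at most $CK_t/N^2$. Bernstein's inequality and a net argument give

$$
\mathbb EL_2\le\frac C{N^2}\,\mathbb E\Big[\Big(d\sum_tK_t^2\Big)^{1/2}+d\max_tK_t\Big].
$$

By (12) and (13),

$$
\mathbb E\sum_tK_t^2\le C(T\kappa^2+N^2k\rho^2),\qquad \mathbb E\max_tK_t\le C\big(\kappa+N\rho\sqrt\ell+\log(eT)\big).
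$$

Hence $\mathbb EL_2\le C(B_0+B_1)$. Using $K_t\le2N$ in place of (13) gives the second pair of bounds. ∎

## C Lower-Bound Proofs

### C.1 Proof of Lemma 5.1

Condition on $(o_i,z_i)_{i\le N}$ and on the estimator's internal randomness. Let $P(y)$ be the conditional probability that $Y=y$. Then

$$
\mathbb P(\|\widehat\alpha-\alpha\|\le x)\le\sum_y\min\{P(y),(x/R)^p\}\le(x/R)^{5p/6}\sum_yP(y)^{1/6}.
$$

Let $\pi=\bigotimes_i\pi_i$ be the law on $\{\pm1\}^N$ with $\pi_i(-\operatorname{sgn}o_i)=\frac12e^{-|o_i|/R}$. Hölder's inequality gives

$$
\sum_yP(y)^{1/6}\le\Big(\sum_yP(y)\pi(y)^{-5}\Big)^{1/6}.
$$

After removing the conditioning, the mean of the right side is at most $(\mathbb E\,\pi(Y)^{-5})^{1/6}$.

Given $\alpha$, the factors $\pi_i(Y_i)$ are independent. The event $Y_i\ne\operatorname{sgn}o_i$ forces $|o_i|\le|\alpha^\top z_i|$, and $\alpha^\top z_i$ is centered normal with variance at most $R^2$. Also $(1-w/2)^{-5}\le1+31w$ for $w\in[0,1]$. With $Z\sim N(0,1)$, it follows that

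$$
\mathbb E[\pi_i(Y_i)^{-5}\mid\alpha]\le1+31\int e^{-|o|/R}\,do+32\,\mathbb E\int_{|o|\le R|Z|}e^{5|o|/R}\,do\le1+CR .
$$

Thus $\mathbb E\,\pi(Y)^{-5}\le e^{CNR}\le e^{Cp}$, which proves the lemma. ∎

### C.2 Proof of Lemma 5.2

The vector $h=\mathbf Xu$ is standard normal and independent of $(z_i)_i$, so the law of $A$ does not depend on $u$. Since $\nu>0$, each $\Phi_y$ is smooth and positive.

**Leaving out one observation.** Let $\mathcal F$ be generated by $z_1$ and $(X_i,Y_i)_{i\ge2}$. Let $\mu$ be the conditional law of $\alpha$ given $\mathcal F$; it is independent of $z_1$. Define

$$
F(x)=\mathbb P(-\alpha^\top z_1-2\nu\zeta_1\le x\mid\mathcal F),\qquad \bar F=\min\{F,1-F\},\qquad \Lambda=\sup_x|F^{(7)}(x)| .
$$

As a function of $h_1$, $\Phi_y(h)$ is proportional to $F(h_1)$ if $y_1=1$ and to $1-F(h_1)$ otherwise. Moreover, $h_1$ is independent of $\mathcal F$, and $\mathbb P(Y_1=1\mid\mathcal F,h_1)=F(h_1)$.

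**Smoothness of $F$.** We claim that

$$
\mathbb E\Lambda\le C\delta^{-7}. \tag{14}
$$

If $\alpha=0$, then $\delta=\nu$ and $F$ is a logistic distribution function of scale $2\delta$, so the claim is clear.

Otherwise $m\ge18$ and $n\delta\le m$. Let $\alpha'$ be a draw from $\mu$, conditionally independent of $\alpha$. It is a randomized estimator as in Lemma 5.1, with $o_i=h_i+2\nu\zeta_i$ for $i\ge2$. Since $5m/6\ge15$, we obtain $\mathbb P(\|\alpha-\alpha'\|\le x)\le(C_0x/\delta)^{15}$ for all $x>0$.

Write $\widehat\mu$ for the characteristic function of $\mu$. Averaging first over the Gaussian vector $z_1$ gives

$$
\mathbb E|\widehat\mu(rz_1)|^2=\mathbb E\,e^{-r^2\|\alpha-\alpha'\|^2/2}\le\min\{1,C(\delta|r|)^{-15}\}.
$$

By Fourier inversion, $\Lambda\le\int r^6|\widehat\mu(rz_1)|\,dr$. Since $15/2>7$, the claim (14) follows from the Cauchy–Schwarz inequality.

**One coordinate.** On a half-line, the Landau–Kolmogorov inequality states that

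$$
\|f^{(j)}\|_\infty\le C\|f\|_\infty^{1-j/7}\|f^{(7)}\|_\infty^{j/7}\qquad(1\le j\le6).
$$

(It follows from Taylor's formula at seven equally spaced points, after optimizing the spacing.) Apply it to $F$ on $(-\infty,x]$ and to $1-F$ on $[x,\infty)$. By monotonicity,

$$
|F^{(j)}(x)|\le C\bar F(x)^{1-j/7}\Lambda^{j/7}\qquad(j=1,2).
$$

Consequently,

$$
\mathbb E[A_1^3\mid\mathcal F,h_1=x]\le8\Big(\frac{F'(x)^6}{\bar F(x)^5}+\frac{|F''(x)|^3}{\bar F(x)^2}\Big)\le C\bar F(x)^{1/7}\Lambda^{6/7}.
$$

Since $\|\alpha\|\le\delta$ and $\nu\le\delta$, we have $\mathbb E\bar F(x)\le\mathbb P(|\alpha^\top z_1+2\nu\zeta_1|\ge|x|)\le Ce^{-|x|/(4\delta)}$. Hölder's inequality and (14) now give

$$
\mathbb E[A_1^3\mid h_1=x]\le C\delta^{-6}e^{-|x|/(28\delta)}. \tag{15}
$$

**Summing the coordinates.** Put $w_i=e^{-|h_i|/(112\delta)}$. By (15) and symmetry in $i$, $\mathbb E[A_i^3w_i^{-2}]\le C\delta^{-5}$. The $w_i$ are independent, lie in $[0,1]$ and have means at most $C\delta$. As $n\delta\ge1$, this gives $\mathbb E(\sum_iw_i)^4\le C(n\delta)^4$.

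By Hölder's inequality, $A\le(\sum_iA_i^3w_i^{-2})^{1/3}(\sum_iw_i)^{2/3}$. A second application yields

$$
\mathbb EA^2\le\Big(\mathbb E\sum_iA_i^3w_i^{-2}\Big)^{2/3}\Big(\mathbb E\Big(\sum_iw_i\Big)^4\Big)^{1/3}\le C(n\delta^{-5})^{2/3}(n\delta)^{4/3}=C\frac{n^2}{\delta^2}.\qquad∎
$$

### C.3 Proof of Lemma 5.3

As $\nu\downarrow0$ with $k\ge20$, the prior is eventually unchanged and the conditional label probabilities converge almost surely. The Hellinger distances then converge too, so we may assume $\nu>0$.

**Fisher information.** Put $h_r=\mathbf X(e_1\cos r+v\sin r)$. Under $Q_v$, the labels have conditional probability $\frac12(\Phi_y(h_s)+\Phi_y(h_{-s}))$. Rotate $v$ at unit speed towards a unit vector $w$ orthogonal to $\mathcal S$ and $v$. The derivative of this probability is

$$
\tfrac12\sin s\,\big\langle\mathbf Xw,\ \nabla\Phi_y(h_s)-\nabla\Phi_y(h_{-s})\big\rangle .
$$

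The vector $\mathbf Xw$ is standard normal and independent of $h_{\pm s}$ and $(z_i)_i$. The Fisher information of the rotation is therefore $\frac12I\sin^2s$, where

$$
I=\mathbb E\sum_y\frac{\|\nabla\Phi_y(h_s)-\nabla\Phi_y(h_{-s})\|^2}{\Phi_y(h_s)+\Phi_y(h_{-s})} .
$$

This does not depend on $v$ or $w$. Integrating the derivative of the root density along the arc from $v$ to $v'$ gives $d_{\rm H}^2(Q_v,Q_{v'})\le CI\sin^2s\,\|v-v'\|^2$. By Lemma 5.2 and $s\le\frac\pi2\sin s$, it suffices to prove

$$
I\le4\,\mathbb EA\qquad\text{and}\qquad I\le50\,s^2\,\mathbb EA^2. \tag{16}
$$

The first inequality follows from $\|a-a'\|^2\le2\|a\|^2+2\|a'\|^2$.

**Cancellation between the signs.** Suppress $y$ and define

$$
\chi_r=\Phi_y(h_r)^{1/4},\qquad S_r=\nabla\log\Phi_y(h_r),\qquad \Gamma_r=-\nabla^2\log\Phi_y(h_r),\qquad f_r=\chi_r^2S_r .
$$

Then $\nabla\Phi_y(h_s)-\nabla\Phi_y(h_{-s})=\chi_s^2(f_s-f_{-s})+(\chi_s^2-\chi_{-s}^2)f_{-s}$. Let $\|\cdot\|_p$ be the $L^p$ norm for the law of $\mathbf X$ times counting measure in $y$. Since $(\chi_s+\chi_{-s})^2\chi_{-s}^2\le4(\chi_s^4+\chi_{-s}^4)$, the Cauchy–Schwarz inequality gives

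$$
I\le2\|f_s-f_{-s}\|_2^2+8\,\|\chi_s-\chi_{-s}\|_4^2\,\|\chi_{-s}S_{-s}\|_4^2. \tag{17}
$$

The logistic distribution function and the prior of $\alpha$ are log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Gamma_r\succeq0$. With $A$ evaluated at $(h_r,y)$, it follows that

$$
\|S_r\|^2\le A,\qquad \|\Gamma_r\|_{\rm F}\le\operatorname{tr}\Gamma_r\le A .
$$

The derivative $\dot h_r$ is standard normal and independent of $h_r$ and $(z_i)_i$. Also

$$
\dot\chi_r=\tfrac14\chi_rS_r^\top\dot h_r,\qquad \dot f_r=\chi_r^2\big(\tfrac12S_rS_r^\top-\Gamma_r\big)\dot h_r .
$$

Since $\chi_r^4$ is the conditional law of the labels under $P_{e_1\cos r+v\sin r}$, we obtain

$$
\|\chi_rS_r\|_4^4\le\mathbb EA^2,\qquad \|\dot\chi_r\|_4^4\le\mathbb EA^2,\qquad \|\dot f_r\|_2^2\le\tfrac94\,\mathbb EA^2 .
$$

Integrate over $r\in[-s,s]$ with Minkowski's inequality and substitute in (17). This gives $I\le(18+32)s^2\,\mathbb EA^2$, which completes (16). ∎

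## D Proof of Proposition 3.5

Say that task $t$ *refutes* a $k$-dimensional subspace $\mathcal W$ if no nonzero $w\in\mathcal W$ satisfies $Y_{t,i}w^\top X_{t,i}\ge0$ for all $i\le k+1$. The true subspace is never refuted. Let $\widehat{\mathcal V}$ be any subspace that no task refutes.

**One subspace.** Put $\gamma_t=\|\Pi_{\mathcal W}^\perp\theta_t\|$, and choose a unit vector $e\in\mathcal W$ with $\Pi_{\mathcal W}\theta_t=(1-\gamma_t^2)^{1/2}e$. Write $Y_{t,i}\Pi_{\mathcal W}X_{t,i}=p_ie+b_i$ with $b_i\perp e$. Then $b_i\sim N(0,I_{k-1})$ is independent of $p_i$. For $\gamma_t>0$, the variable $p_i$ has density

$$
2\varphi(p)\;\mathbb P\big(Z\le p(1-\gamma_t^2)^{1/2}/\gamma_t\big),
$$

where $\varphi$ is the density of $Z\sim N(0,1)$. This is at least $c$ on $[-\gamma_t,0]$ and at least $\varphi(p)$ for $p\ge0$. Hence, with probability at least $c\gamma_t^k$, the following three conditions hold:

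- $p_1,\dots,p_k\in[-1,0)$;
- the convex hull of $b_1,\dots,b_k$ contains the unit ball of $\mathbb R^{k-1}$;
- $p_{k+1}>\|b_{k+1}\|$.

On this event, suppose a nonzero $w=w_0e+w'$ with $w'\perp e$ satisfies the first $k$ inequalities. Some $i\le k$ has $w'^\top b_i\le-\|w'\|$, so $w_0p_i\ge\|w'\|$. Thus $w_0<0$ and $|w_0|\ge\|w'\|$, and the last inequality fails. So task $t$ refutes $\mathcal W$. By Jensen's inequality, the expected number of refuting tasks satisfies

$$
\mu(\mathcal W)\ge c\sum_t\gamma_t^k\ge cT\big(\lambda\sin_\Theta^2(\mathcal W,\mathcal V)\big)^{k/2}. \tag{18}
$$

**All subspaces.** Refutation means that the origin is interior to the simplex formed by the $k+1$ signed, projected points. This is determined by the signs of $k+1$ determinants, each a polynomial of degree $k$ in the $dk$ entries of a basis of $\mathcal W$. A family of $L$ polynomials of degree $k$ in $dk$ variables has at most $(CkL)^{dk}$ sign patterns (Pollack and Roy, 1993). On $2T$ datasets there are therefore at most $(CT)^{dk}$ refutation patterns.

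Suppose some unrefuted $\mathcal W$ has $\mu(\mathcal W)\ge\mu_0\ge8$. By Chebyshev's inequality, an independent copy of the data refutes it at least $\mu_0/2$ times with probability at least $1/2$. Now exchange each task's dataset with its copy independently at random. For a fixed pattern with at least $\mu_0/2$ refutations, all of them fall in the copy with probability at most $2^{-\mu_0/2}$. Hence

$$
\mathbb P\big(\mu(\widehat{\mathcal V})\ge\mu_0\big)\le2(CT)^{dk}2^{-\mu_0/2}.
$$

Taking $\mu_0=C'd\log(eT)$ makes this at most $1/T$, and (18) gives the proposition. ∎
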